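# The worst-case false discovery rate of plug-in procedures with an accurate estimator of the proportion of null hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Celisse and Robin stated that the plug-in Benjamini–Hochberg procedure asymptotically controls the false discovery rate (FDR) when the alternative density $f$ is U-shaped. Their argument uses only the consistency of the estimator of the null proportion $\pi_0$. We determine how far such a guarantee extends, for i.i.d. p-values and levels $\alpha<\pi_0$.

When $f$ has a limit at $0$, we compute the extreme limits of the FDR over all consistent estimators. Control holds at all levels if and only if $\int_0^t f\le (f(0+)\vee1)\,t$ for all $t$. Otherwise it fails at one critical level, and the largest possible limit over such densities is $2\alpha-\alpha^2$. This value can be reached by an estimator whose asymptotic mean square error never exceeds that of the usual estimator based on a known interval where $f$ vanishes.

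For arbitrary densities and sample sizes, the worst FDR over estimators lying in $[\pi_0,(1+\varepsilon)\pi_0]$, $\varepsilon\le1$, is $\alpha\log_+(\varepsilon^2/\alpha)+O(\alpha)$. By contrast, the leave-$p$-out estimator gives asymptotic control for every $f$, provided its grids have $o(m/\log m)$ cells for $m$ tests.

## Introduction

Under independence, the procedure of Benjamini and Hochberg (BH) [1] at level $\alpha$ has false discovery rate $\pi_0\alpha$, where $\pi_0$ is the proportion of true null hypotheses. A plug-in multiple testing procedure (plug-in MTP) recovers the lost factor by running BH at level $\alpha/\widehat\pi_0$. Estimators of $\pi_0$ are usually judged by their consistency and their mean square error (MSE), in the expectation that a good estimator gives a valid procedure.

Genovese and Wasserman [10, Theorem 5.2] justified this expectation when the distribution function $G$ of the p-values is concave. Celisse and Robin [4] considered U-shaped densities, for which concavity fails. Their Theorem 2.2 asserts that plugging in $\widehat\pi_0+\delta$ gives $FDR\le\alpha+o(1)$ for every margin $\delta>0$. It is stated for their leave-$p$-out (LPO) estimator, but consistency is the only property of that estimator used in the proof. We ask how much further the shape assumption can be relaxed, and what accuracy alone guarantees once it is dropped.

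Earlier results do not answer these questions. Chi [5] showed that BH has a critical level below which it makes few rejections. Tangency of $G$ to the rejection line also appears in Finner *et al.* [7], in a dependent setting. The asymptotic control of Storey *et al.* [18] and the limit theorems of Neuvial [12] for plug-in procedures hold strictly above the critical level. Finite-sample guarantees [3, 9, 11, 18] rely on the structure of the estimator, such as monotonicity or insensitivity to small p-values.

It is also known that raising the level of BH after seeing too few discoveries can invalidate it [8, 17], while monotone choices of level retain a relative-error guarantee [15]. For a consistent estimator, however, the change of level tends to zero. The closest general bound we know is that of Su [19], following Dwork *et al.* [6]. It implies $FDR\le\alpha+\alpha\log(1/\alpha)$ whenever $\widehat\pi_0\ge\pi_0$, and it does not improve as $\widehat\pi_0$ becomes more accurate.

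Section 1 describes the model and a simple modification of an estimator, which we call the second-chance rule. Section 2 assumes that the alternative density has a limit at $0$. It gives the exact extreme limits of the FDR, the weakest shape assumption under which consistency suffices, and the margin needed without it. It also shows that a small asymptotic MSE is no remedy. Section 3 allows arbitrary densities. It replaces the logarithm in Su's bound by the sharp term $\log_+(\varepsilon^2/\alpha)$, where $\varepsilon$ is the relative error, at the price of a larger additive constant. It then shows why the LPO estimator itself escapes these examples.

## 1 Plugging in an estimator of the proportion of true null hypotheses

### 1.1 Mixture model

Let $(H_i,P_i)$, $1\le i\le m$, be i.i.d. With probability $\pi_0\in(0,1)$, $H_i=0$ and $P_i$ is uniform on $[0,1]$. Otherwise $H_i=1$ and $P_i$ has density $f$ and distribution function $F$. The p-values thus have density $g=\pi_0+(1-\pi_0)f$ and distribution function $G$. An estimator is a measurable function of the p-values. Throughout, $0<\alpha<\pi_0$.

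As in [4], assumption (**A**) means that $f$ vanishes on an interval $[\lambda^*,1]$. In Section 2 we assume

$$f(0+)=\lim_{t\downarrow0}f(t)\ \text{ exists in }[0,\infty].\qquad(\mathbf C)$$

Two slopes govern the results:

$$\gamma=g(0+),\qquad \kappa=\sup_{0<t\le1}\frac{G(t)}t\ \ge\ \gamma\vee1 .$$

### 1.2 The plug-in MTP

Let $R(t)$ be the number of p-values in $[0,t]$, let $V(t)$ be the number of null ones, and set $\Gamma(t)=V(t)/(R(t)\vee1)$.

**Definition 1.1.** For $\theta\ge\alpha$, the plug-in MTP rejects the p-values not exceeding

$$T(\theta)=\max\{t\in[0,1]:\ R(t)\ge m\theta t/\alpha\}.\tag{1}$$

This is BH at level $\alpha/\theta$. Its number of rejections is

$$K(\theta)=R(T(\theta))=\frac{m\theta\, T(\theta)}{\alpha}=\max\Big\{k:\ P_{(k)}\le\frac{\alpha k}{m\theta}\Big\},\tag{2}$$

with $\max\emptyset=0$. A value $\theta<\alpha$ is always replaced by $\alpha$ before being plugged in, since both reject everything. For an estimator $\widehat\theta$ we write $\widehat T=T(\widehat\theta)$, $\widehat K=K(\widehat\theta)$ and $FDR(\widehat\theta)=\mathbb E[\Gamma(\widehat T)]$.

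If $\widehat\pi_0$ is consistent and $\delta\ge0$, then $\widehat\theta=\widehat\pi_0+\delta$ converges in probability to $\theta_0=\pi_0+\delta$. Set

$$q=\alpha\pi_0/\theta_0\le\alpha,\qquad \rho=\alpha\gamma/\theta_0\ge q .$$

The level $\alpha$ is *critical* if $\alpha\kappa=\theta_0$. In that case $\rho=\gamma/\kappa$.

### 1.3 The second-chance rule

Given two estimators $\theta^-\le\theta^+$, define $SC(\theta^+,\theta^-)$ as follows.

**Procedure:**

1. Run the plug-in MTP with $\theta^+$.
2. If it rejects something, return $\theta^+$. Otherwise return $\theta^-$.

Since an empty rejection set has $\Gamma=0$,

$$FDR\big(SC(\theta^+,\theta^-)\big)=FDR(\theta^+)+\mathbb E\big[\Gamma(T(\theta^-));\,K(\theta^+)=0\big].\tag{3}$$

We shall see that the last term need not vanish when $\theta^+-\theta^-\to0$.

## 2 Asymptotic results

In this section $(\pi_0,f)$, $\alpha$ and $\delta$ are fixed, and $m\to\infty$.

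### 2.1 Small and large rejection sets

We start with a classical inequality, valid for every $f$.

**Lemma 2.1.** *For $Y\in\{R,V\}$ and $h\in(0,1]$, let $\Delta_Y(h)=\sup_{h\le t\le1}|Y(t)/\mathbb EY(t)-1|$. Then*

$$\mathbb E[\Delta_Y(h)^2]\le\frac4{\mathbb EY(h)}\le\frac{4}{m\pi_0h}.$$

*Proof.* The process $Y(t)/\mathbb EY(t)$ is a martingale as $t$ decreases. Since $Y(h)$ is binomial, the variance at $h$ is at most $1/\mathbb EY(h)$. Apply Doob's $L^2$ inequality. ∎

Call a quantity depending on $m$ and on an integer $L$ *negligible* if $\lim_{L\to\infty}\limsup_{m\to\infty}|\cdot|=0$. Such quantities are denoted by $o_*$.

**Lemma 2.2.** *Assume (**C**) and $\widehat\theta\to\theta_0$ in probability. Put $x=\mathbb P(1\le\widehat K\le L)$ and $y=\mathbb P(\widehat K>L)$.*

*(i) $\mathbb E[\,|\Gamma(\widehat T)-q|;\widehat K>L]=o_*$. In particular, $\Gamma(\widehat T)\to q$ in $L^1$ if $\widehat K\to\infty$ in probability.*

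*(ii) If $\rho\le1$, then*

$$FDR(\widehat\theta)=\frac q\rho\,x+q\,y+o_*,\qquad x\le\rho+o_*,\qquad x+y\ge\rho+o_* .$$

*Proof.* (i) Let $h_L=\alpha L/(2m\theta_0)$. If $\widehat\theta\le2\theta_0$ and $\widehat K>L$, then (2) gives $\widehat T\ge h_L$ and

$$\Gamma(\widehat T)=\frac{\alpha\pi_0}{\widehat\theta}\cdot\frac{V(\widehat T)}{m\pi_0\widehat T}.\tag{4}$$

Hence $|\Gamma(\widehat T)-q|\le|\alpha\pi_0/\widehat\theta-q|+\Delta_V(h_L)$. The first term is bounded and tends to $0$ in probability. The second has mean at most $\sqrt{8/(qL)}$.

(ii) Here $\gamma<\infty$. Given the p-values, hypothesis $i$ is null with probability $\pi_0/g(P_i)$. For the $L$ smallest p-values, these probabilities tend to $\pi_0/\gamma=q/\rho$ in probability. Since $\widehat K$ is a function of the p-values,

$$\mathbb E[\Gamma(\widehat T);1\le\widehat K\le L]=(q/\rho)\,x+o(1).$$

Together with (i), this proves the expansion.

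Next let $D_L=\{\min_{k\le L}mP_{(k)}/k\le\alpha/\widehat\theta\}$. By (2),

$$\{1\le\widehat K\le L\}\subset D_L\subset\{\widehat K\ge1\}.$$

The vector $(m\gamma P_{(k)})_{k\le L}$ converges in law to the partial sums $(S_k)_{k\le L}$ of independent standard exponential variables. By Slutsky's lemma, $\mathbb P(D_L)\to\mathbb P(\min_{k\le L}S_k/k\le\rho)$. It is classical that $\inf_{k\ge1}S_k/k$ is uniform on $(0,1)$ [14]. Thus $\mathbb P(D_L)=\rho+o_*$, and both inequalities follow. ∎

**Lemma 2.3.** *Assume (**C**) and $\widehat\theta\to\theta_0$ in probability. Suppose that, for some $h\in(0,1]$,*

$$b:=\sup_{0<t\le h}\frac{\alpha G(t)}{\theta_0t}<1\qquad\text{and}\qquad\mathbb P(\widehat T\le h)\to1 .$$

*Then $FDR(\widehat\theta)\to q$ and $\mathbb P(\widehat K=0)\to1-\rho$.*

*Proof.* Note that $\rho\le b<1$. If $0<\widehat T\le h$, then (2) gives

$$\frac{R(\widehat T)}{mG(\widehat T)}\ge\frac{\widehat\theta}{b\,\theta_0}.$$

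Outside an event of vanishing probability, $\widehat K>L$ therefore forces $\Delta_R(h_L)\ge(1/b-1)/2$. By Lemma 2.1, $y=o_*$. Lemma 2.2(ii) then gives $x=\rho+o_*$ and both conclusions. ∎

### 2.2 Exact limits of the FDR

**Theorem 2.1.** *Assume (**C**) and let $\widehat\theta\to\theta_0$ in probability.*

*(i) If $\alpha$ is not critical, then $FDR(\widehat\theta)\to q$.*

*(ii) If $\alpha$ is critical, then*

$$q\,\frac\gamma\kappa\ \le\ \liminf FDR(\widehat\theta)\ \le\ \limsup FDR(\widehat\theta)\ \le\ q\Big(2-\frac\gamma\kappa\Big).$$

*(iii) Both bounds in (ii) are attained. Take $\eta_m\to0$ with $\sqrt m\,\eta_m\to\infty$ and $\widehat\theta-\theta_0=o_P(\eta_m)$, and set $\theta^\pm=\widehat\theta\pm\eta_m$. The FDR of $SC(\theta^+,\theta^-)$ converges to the upper bound. The FDR of the rule making the opposite choice converges to the lower bound.*

*Proof.* (i) If $\alpha\kappa<\theta_0$, apply Lemma 2.3 with $h=1$. If $\alpha\kappa>\theta_0$, choose $t_0$ with $\alpha G(t_0)>\theta_0t_0$. With probability tending to one, $t_0$ belongs to the set in (1). Hence $\widehat K\to\infty$ in probability, and Lemma 2.2(i) applies.

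(ii) Write the expansion of Lemma 2.2(ii) as

$$FDR(\widehat\theta)=q(x+y)+q\Big(\frac1\rho-1\Big)x+o_* .$$

Now use $\rho+o_*\le x+y\le1$ and $0\le x\le\rho+o_*$.

(iii) If $\gamma=\kappa$, the bounds coincide. Otherwise $G(t)/t$ attains $\kappa$ at some $t_0>0$, and there is $h>0$ with $\sup_{t\le h}G(t)/t<\kappa$.

If $T(\theta^+)>h$, then (2) and $G(t)\le\theta_0t/\alpha$ give $\Delta_R(h)\ge\theta^+/\theta_0-1$. The left side is $O_P(m^{-1/2})$, while the right side is $(1+o_P(1))\eta_m/\theta_0$. So $\mathbb P(T(\theta^+)\le h)\to1$, and Lemma 2.3 gives

$$FDR(\theta^+)\to q,\qquad\mathbb P(K(\theta^+)=0)\to1-\rho .$$

On the other hand, $\alpha R(t_0)/(mt_0)=\theta_0+O_P(m^{-1/2})$ exceeds $\theta^-$ with probability tending to one. On that event $T(\theta^-)\ge t_0$. Hence $\Gamma(T(\theta^-))\to q$ in $L^1$ by Lemma 2.2(i).

By (3), the second-chance rule has limiting FDR $q+q(1-\rho)$. The opposite rule has FDR $\mathbb E[\Gamma(T(\theta^-));K(\theta^+)\ge1]\to q\rho$. ∎

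This identifies the best possible form of Theorem 2.2 of [4] for general consistent estimators.

**Corollary 2.1.** *(i) Fix $(\pi_0,f)$ satisfying (**C**). The bound $FDR(\widehat\pi_0+\delta)\le\alpha+o(1)$ holds for all $\alpha<\pi_0$, all $\delta>0$ and all consistent $\widehat\pi_0$ if and only if*

$$F(t)\le\big(f(0+)\vee1\big)\,t\qquad\text{for all }t\in(0,1].\tag{5}$$

*The same equivalence holds with $\delta=0$.*

*(ii) Fix $\alpha<\pi_0$ and $\delta\ge0$. The maximum of $\limsup FDR(\widehat\pi_0+\delta)$, over densities satisfying (**C**) and consistent estimators, is $2q-q^2$. It is attained with a $C^\infty$ density satisfying (**A**). It equals $2\alpha-\alpha^2$ for $\delta=0$, and it is at most $\alpha$ if and only if*

$$\delta\ge\pi_0\sqrt{1-\alpha}.$$

*Proof.* (i) Condition (5) says that $\kappa=\gamma\vee1$. If $\kappa=1$, no level below $\pi_0$ is critical. If $\kappa=\gamma$, all limits in Theorem 2.1 equal $q\le\alpha$.

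Conversely, suppose $\kappa>\gamma\vee1$. Then $\gamma$ is finite, and so is $\kappa$. For all small $\delta\ge0$, the critical level $\alpha=\theta_0/\kappa$ is below $\pi_0$ and satisfies $q(2-\gamma/\kappa)>\alpha$. Apply Theorem 2.1(iii).

(ii) Since $\rho\ge q$, Theorem 2.1 gives the upper bound $q(2-q)$. Equality holds at a critical level when $f(0+)=0$. Criticality means

$$\sup_t F(t)/t=(\theta_0/\alpha-\pi_0)/(1-\pi_0),$$

and the right side exceeds $1$. Take a smooth density with compact support in $(0,1)$, so close to $1$ that the left side is smaller than the right. Contracting its support by a factor $s<1$ multiplies the left side by $1/s$, so some $s$ gives equality. Finally, $2q-q^2\le\alpha$ is equivalent to $q\le\alpha/(1+\sqrt{1-\alpha})$, which is the stated condition on $\delta$. ∎

*Remarks:*

1. Under the U-shape assumption of [4], $F$ is concave and then convex, with $F(1)=1$. So (5) holds, and the margin $\delta$ is unnecessary. The proof in [4] invokes continuity of the threshold in $G$ (Lemma 2.5 there). That continuity fails in general: at a critical level with $\gamma<\kappa$, multiplying $G$ by any constant below one removes every positive crossing point.
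2. Condition (5) fails in familiar models. For one-sided tests of $\mathcal N(0,1)$ against $\mathcal N(\mu,\sigma^2)$ with $\mu>0$ and $\sigma<1$, we have $f(0+)=0$ and $F(1/2)>1/2$.
3. The margin in (ii) is large. For $\alpha=0.15$ and $\pi_0\ge0.53$ it makes $\pi_0+\delta>1$, which cancels the whole gain over BH.

### 2.3 A small MSE does not restore control

The estimator in Theorem 2.1(iii) converges slightly more slowly than $m^{-1/2}$. This is not the cause of the failure. Suppose $f$ is known to vanish on $\Lambda=[\lambda,\mu]$, of length $\ell\in(0,1)$. The usual estimator is

$$\bar\pi=\frac{R(\mu)-R(\lambda)}{m\ell},\qquad m\,\mathbb E(\bar\pi-\pi_0)^2=v:=\frac{\pi_0}\ell-\pi_0^2 .$$

When the zero set of $f$ is $[\lambda,1]$, $v$ is the information bound of Nguyen and Matias [13].

We combine the second-chance rule with Hodges' superefficiency device. Put $h=\alpha\ell$ and define

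$$\widehat c=\max_{h\le t\le1}\frac{\alpha R(t)}{mt},\qquad
\pi^\dagger=\begin{cases}SC(\widehat c+1/m,\ \widehat c)&\text{if }|\widehat c-\bar\pi|\le m^{-1/4},\\ \bar\pi&\text{otherwise.}\end{cases}$$

This estimator depends only on the data, $\alpha$ and $\Lambda$.

**Theorem 2.2.** *(i) For every $(\pi_0,f)$ with $f=0$ on $\Lambda$,*

$$\lim m\,\mathbb E(\pi^\dagger-\pi_0)^2\le v.$$

*(ii) Suppose in addition that (**C**) holds, that $\alpha\kappa=\pi_0$, and that $\sup_{t\le h}G(t)/t<\kappa$. Then the inequality in (i) is strict, and $FDR(\pi^\dagger)\to\alpha(2-\gamma/\kappa)>\alpha$.*

*Proof.* (i) Let $c=\max_{h\le t\le1}\alpha G(t)/t$ and $D=\sup_t|R(t)/m-G(t)|$. Then $|\widehat c-c|\le D/\ell$ and $|\bar\pi-\pi_0|\le2D/\ell$. All the estimators involved are bounded, and $\mathbb P(D>u)\le2e^{-2mu^2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

If $c\ne\pi_0$, then $\pi^\dagger=\bar\pi$ outside an event of probability $o(1/m)$, and the limit is $v$.

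If $c=\pi_0$, then $|\pi^\dagger-\widehat c|\le1/m$ outside such an event, and $m(\widehat c-\pi_0)^2$ is uniformly integrable. Let $S=\{t\in[h,1]:\alpha G(t)=\pi_0t\}$. At a continuous function on a compact interval, the Hadamard directional derivative of the maximum is the maximum of the direction over the set of maximizers [16]. Donsker's theorem and the delta method therefore give

$$\sqrt m(\widehat c-\pi_0)\ \Rightarrow\ \pi_0\max_{t\in S}\frac{B(G(t))}{G(t)},$$

where $B$ is a Brownian bridge.

Write $B(u)/u=W(1/u-1)$, with $W$ a Brownian motion. Let $\tau_1\le\tau_2$ be the extreme values of $1/G(t)-1$ on $S$. The maximum above equals $W(\tau_1)+Y$, where $Y$ is independent of $W(\tau_1)$ and

$$0\le Y\le\max_{\tau_1\le\tau\le\tau_2}\big(W(\tau)-W(\tau_1)\big).$$

The reflection principle gives $\mathbb EY^2\le\tau_2-\tau_1$. So the limiting normalized MSE is at most $\pi_0^2\tau_2$. On $S$ we have $G(t)=\pi_0t/\alpha\ge\pi_0\ell$, and hence $\pi_0^2\tau_2\le v$.

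(ii) Now $c=\pi_0$ and $\min S>h$, so $\pi_0^2\tau_2<v$. By (1) and the definition of $\widehat c$,

$$T(\widehat c+1/m)<h\le T(\widehat c).$$

Apply Lemma 2.3 to $\widehat c+1/m$ and Lemma 2.2(i) to $\widehat c$, both with $\delta=0$. The result follows from (3), since $\pi^\dagger$ uses the second-chance rule with probability tending to one. ∎

*Example.* Take $\alpha=0.15$, $\Lambda=[1/2,1]$, $\pi_0=15/32$, and $f$ uniform on $[0.1,0.2]$. Then $S=\{0.2\}$ and $G(0.2)=5/8$, which gives the following limits. The FDR of $\bar\pi$ comes from Proposition 3.1 below.

| Estimator | $\lim m\cdot$MSE | $\lim FDR$ |
|---|---|---|
| $\bar\pi$ | $0.718$ | $0.15$ |
| $\pi^\dagger$ | $0.132$ | $0.2775=2\alpha-\alpha^2$ |

## 3 Finite-sample results and Discussion

### 3.1 Estimators with a given relative error

We now drop (**C**) and allow $f$ to depend on $m$. Write $\log_+=\max(\log,0)$.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds for all $0<\alpha<\pi_0<1$ and $\varepsilon\in(0,1]$. Let $I=[\pi_0,(1+\varepsilon)\pi_0]$.*

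*(i) For every $m$, every $f$ and every estimator $\widehat\theta$,*

$$FDR(\widehat\theta)\le\alpha\log_+(\varepsilon^2/\alpha)+C\alpha+\mathbb P(\widehat\theta\notin I).$$

*(ii) For every $m\ge2/(\alpha(1-\pi_0))$, there are a density $f$ satisfying (**A**) and an estimator with values in $I$, both depending on $(m,\alpha,\pi_0,\varepsilon)$, such that*

$$FDR(\widehat\theta)\ge\alpha\log_+(\varepsilon^2/\alpha)-C\alpha .$$

*Remark:* As $\alpha\to0$, an estimator that never underestimates $\pi_0$ is thus guaranteed an FDR of order $\alpha$ exactly when its allowed relative error is $O(\sqrt\alpha)$. The construction in (ii) borrows from [6, 19] the idea of stopping just after a small null p-value. There the alternative p-values are chosen after seeing the null ones. Here all p-values are i.i.d., and only the level moves.

The upper bound rests on the following lemma, proved in the Appendix. It shows that a relative change $\varepsilon$ of the level rarely creates a new rejection set of size about $k$ when $1\ll k\ll\varepsilon^{-2}$, whatever the distribution.

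**Lemma 3.1.** *Let $Z^\circ(u)$ count those of $n$ i.i.d. nonnegative continuous variables that lie in $[0,u]$. Let $K^\circ$ be the largest integer $j\ge0$ with $Z^\circ(j/(1+\varepsilon))\ge j$. For an integer $k\ge1$, set*

$$A_k=\{Z^\circ(2k)\le4k,\ \text{ and }\ Z^\circ(j)\ge j-1\text{ for some integer }j\in[k,2k)\}.$$

*If $16k\le n$, then $\mathbb P(A_k,\,K^\circ<k)\le8(\varepsilon\sqrt k+1/\sqrt k)$.*

*Proof of Theorem 3.1.* Rescale by $M=m\pi_0/\alpha>m$. Put $U_i=MP_i$, $Z(u)=R(u/M)$ and $Z_0(u)=V(u/M)$, so that $\mathbb EZ_0(u)=\alpha u$ on $[0,M]$. With $s=\widehat\theta/\pi_0$, the rescaled threshold is

$$\widehat K/s=\max\{u:\ Z(u)\ge su\}.\tag{6}$$

**(i)** It suffices to bound the contribution of the event $1\le s\le1+\varepsilon$. On this event $\Gamma(\widehat T)\le Z_0(\widehat K)/\widehat K$ whenever $\widehat K\ge1$. We cover the values of $\widehat K$ by three ranges.

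*Range $\widehat K\ge1/\alpha$.* By Lemma 2.1, the contribution is at most

$$\mathbb E\sup_{1/\alpha\le u\le M}Z_0(u)/u\le3\alpha.$$

*Range $\varepsilon^{-2}\le\widehat K<1/\alpha$.* This range is empty unless $\varepsilon^2>\alpha$. On it,

$$\frac{Z_0(\widehat K)}{\widehat K}\le\sum_{i:H_i=0}\frac{\mathbf 1\{U_i\le1/\alpha\}}{U_i\vee\varepsilon^{-2}} .$$

The right side has mean at most $\alpha+\alpha\log(\varepsilon^2/\alpha)$.

*Range $1\le\widehat K<\varepsilon^{-2}$.* Suppose $k\le\widehat K<2k$, where $k$ is a power of two with $k<\varepsilon^{-2}$ and $k\le m$. By (6), $Z(\widehat K)\ge\widehat K$ and $Z(2k)<2ks\le4k$.

Delete any one observation $i$, and define $A_k$ and $K^\circ$ from the remaining $n=m-1$. Then $A_k$ holds. Also $Z(K^\circ/s)\ge K^\circ$, so (6) gives $K^\circ\le\widehat K<2k$. The event $\{A_k,K^\circ<2k\}$ is independent of $(H_i,U_i)$. Call its probability $p_k$. Since $\Gamma(\widehat T)\le Z_0(2k)/k$, this block contributes at most

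$$\frac mk\,\mathbb P(H_1=0,\,U_1\le2k)\,p_k\le2\alpha p_k .$$

At most five blocks have $16k>n$. For the others, Lemma 3.1 gives

$$p_k\le\mathbb P(k\le K^\circ<2k)+8(\varepsilon\sqrt k+1/\sqrt k).$$

The probabilities on the right sum to at most one, and the other terms form two geometric series. Hence

$$\sum_kp_k\le5+1+\frac{16}{1-2^{-1/2}}<61.$$

Adding the three ranges proves (i).

**(ii)** We may assume $\varepsilon^2>\alpha$. Let $J=\lfloor1/\alpha\rfloor$ and

$$\psi(u)=1+\sqrt\varepsilon\,u^{-1/4},\qquad\bar z(u)=u\psi(u),\qquad\bar z(0)=0.$$

*The density.* We specify the mean measure of the rescaled alternative p-values, whose total mass is $m(1-\pi_0)$. For $1\le j\le J$, spread mass $\bar z(j)-\bar z(j-1)-\alpha>0$ uniformly on $(j-\alpha,j]$. Spread the remaining mass uniformly on $(m,(m+M)/2]$. This is possible because $\bar z(J)\le2/\alpha\le m(1-\pi_0)$. The resulting density satisfies (**A**).

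Let $z(u)=\mathbb EZ(u)$. Then $z(j)=\bar z(j)$ for integers $j\le J$. On each cell $[j-1,j]$, $z$ is convex and $\bar z$ is concave. On $[J,m]$, $z$ has slope $\alpha$ while $\bar z$ has slope at least one. Hence $z\le\bar z$ on $[0,m]$.

*The estimator.* Every observation in $B_j=(j-1,j-\alpha]$, $j\le J$, is null. For integers $j\in[\varepsilon^{-2},J]$, set

$$w_j=(\varepsilon^2j)^{-1/6}\le1,\qquad s_j=\psi\big(j(1+w_j)\big),\qquad v_j=j(1+2w_j).$$

Since $\psi(j)-1=\varepsilon w_j^{3/2}$, we have $1\le s_j\le1+\min(\varepsilon,w_j)$. Let $\widehat\jmath$ be the smallest such $j$ for which $B_j$ contains an observation, and put $\widehat\theta=\pi_0s_{\widehat\jmath}$. If there is none, put $\widehat\theta=\pi_0$.

*Location of the threshold.* Let $d_j=(\psi(j)-1)w_j/16$, so that $jd_j^2=1/(256w_j)$. The derivative of $u^{-1/4}$ has modulus at least $1/16$ on $[1,3]$. Therefore

$$\psi(v_j)+d_j\le s_j\le\psi(j)-d_j .$$

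Consider the event

$$E_j=\{|Z(u)-z(u)|<d_ju\ \text{ for all }u\in[j,m]\}.$$

On $E_j$ we have $Z(j)\ge s_jj$, and $Z(u)<s_ju$ for every $u\ge v_j$. For $u>m$ the latter is automatic. By (6), on $E_j\cap\{\widehat\jmath=j\}$ the threshold lies in $[j,v_j)$. A null observation in $B_j$ is then rejected, and

$$\Gamma(\widehat T)\ge\frac1{s_jv_j}\ge\frac{1-3w_j}j.\tag{7}$$

*Probabilities.* For each $i$, consider the event that $U_i\in B_j$ and no other observation lies in $B_1\cup\dots\cup B_j$. These events are disjoint and each implies $\widehat\jmath=j$. A union bound over the other observations gives

$$\mathbb P(\widehat\jmath=j)\ge\alpha(1-\alpha)(1-\alpha j).\tag{8}$$

Suppose $w_j<2^{-14}$, so that $jd_j>8$. Replace $U_i$ by an independent copy. This gives a counting process $\widetilde Z$, independent of $U_i$, with $|Z-\widetilde Z|\le1$. As $z(u)\le2u$ on $[j,m]$, the event $E_j$ holds whenever

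$$\sup_{u\ge j}|\widetilde Z(u)/z(u)-1|\le d_j/4 .$$

By Lemma 2.1, this inequality fails with probability at most $64/(jd_j^2)=2^{14}w_j$. Thus

$$\mathbb P(\widehat\jmath=j,\,E_j^c)\le\sum_i\mathbb P(U_i\in B_j,\,E_j^c)\le2^{14}\alpha w_j.\tag{9}$$

Combining (7)–(9), with $C_1=2^{14}+3$,

$$\mathbb E[\Gamma(\widehat T);\widehat\jmath=j]\ge\frac\alpha j\,(1-\alpha-\alpha j-C_1w_j).$$

This also holds when $w_j\ge2^{-14}$, since the right side is then negative. Finally, summing over $\varepsilon^{-2}\le j\le J$,

$$\sum\frac1j\ge\log\frac{\varepsilon^2}{2\alpha},\qquad\sum\frac{\alpha+\alpha j}j\le2,\qquad\sum\frac{w_j}j\le7 .$$

This proves (ii). ∎

### 3.2 Histogram-based estimators

All the estimators that fail above use the positions of the smallest p-values. A histogram hides these positions, and this restores control. The argument is a variant of the conditioning used in [11, 18].

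**Proposition 3.1.** *(i) Let $h\in(0,1)$, and let $\widehat\theta\ge\alpha$ be a function of $(P_i\vee h)_{i\le m}$. For every $f$ and $m$,*

$$\big|FDR(\widehat\theta)-\mathbb E[\alpha\pi_0/\widehat\theta]\big|\le2/\sqrt{mh}.$$

*(ii) Let $\widehat\pi_0$ be the LPO estimator of [4], built on regular grids with at most $N_{\max}=o(m/\log m)$ cells. Then $\limsup_m\sup_fFDR(\widehat\pi_0)\le\alpha$.*

*Proof.* (i) Condition on $(H_i,P_i\vee h)_{i\le m}$. This determines $\widehat\theta$ and the event $\{\widehat T\ge h\}$. On that event, (4) holds.

On its complement, the procedure is a step-up test of the $R(h)$ p-values below $h$. Its critical values are $\alpha k/(m\widehat\theta)$, $k\le R(h)$, all smaller than $h$. These p-values are conditionally independent, and the $V(h)$ null ones are uniform on $[0,h]$. For independent p-values with uniform nulls, the FDR of BH equals its level times the fraction of nulls [2]. The conditional FDR is therefore $\alpha V(h)/(m\widehat\theta h)$. Altogether,

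$$FDR(\widehat\theta)=\mathbb E\left[\frac{\alpha\pi_0}{\widehat\theta}\cdot\frac{V(\widehat T\vee h)}{m\pi_0(\widehat T\vee h)}\right].$$

Since $\alpha\pi_0/\widehat\theta\le\pi_0$, Lemma 2.1 gives the result.

(ii) The LPO estimator is a function of the cell counts, so (i) applies with $h=1/(2N_{\max})$. It is also an average of the histogram heights of some cells of one grid. There are at most $N_{\max}^2$ cells in all, and $g\ge\pi_0$. For $u\in(0,1)$, Chernoff's bound gives

$$\mathbb P\big(\widehat\pi_0<(1-u)\pi_0\big)\le N_{\max}^2\exp\Big(-\frac{u^2m\pi_0}{2N_{\max}}\Big)\to0,$$

uniformly in $f$. The upper limit is thus at most $\alpha/(1-u)$. Let $u\to0$. ∎

### 3.3 Discussion

For the LPO estimator, the FDR guarantee of [4] needs neither a shape assumption nor a margin. The reason is the resolution of the histogram, which plays no part in the original argument. For general consistent estimators, and densities with a limit at $0$, the guarantee extends exactly to condition (5). Beyond it the FDR can almost double, even for an estimator with a smaller asymptotic MSE. Comparisons of $\pi_0$ estimators by their pointwise MSE therefore cannot replace a study of the resulting procedure.

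These are worst-case results. For a fixed model satisfying (**C**) and a fixed margin, the asymptotic failure occurs at a single level, and we do not claim that any estimator in common use exhibits it. The constant in Theorem 3.1 is large, so our upper bound improves on that of [19] only for very small $\alpha$. We have not determined the best constant, nor the exact limits when $f$ oscillates at $0$.

## 4 Appendix

*Proof of Lemma 3.1.* Let $r=\lceil2\varepsilon k\rceil+1\le2\varepsilon k+2$. It suffices to prove the bound $4r/\sqrt k$. We may assume $4r\le k$, since otherwise this bound exceeds one.

Move the first $2r$ observations to $0$. Let $Z'$ and $K'$ be the new versions of $Z^\circ$ and $K^\circ$. Clearly $K'\ge K^\circ$.

Condition on the unordered original sample, and suppose $A_k$ holds. The number of moved observations that were in $[0,2k]$ has conditional mean at most $2r\cdot4k/n\le r/2$. So, with conditional probability at least $1/2$, at least $r$ moved observations came from beyond $2k$. In that case the integer $j$ in the definition of $A_k$ satisfies

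$$Z'(j)\ge j':=j-1+r\ge(1+\varepsilon)j .$$

Then $Z'(j'/(1+\varepsilon))\ge j'$, and hence $K'\ge k$. We deduce

$$\mathbb P(A_k,\,K^\circ<k)\le2\big[\mathbb P(K'\ge k)-\mathbb P(K^\circ\ge k)\big].\tag{10}$$

The event $\{K^\circ\ge k\}$ says that, for some $j\ge k$, the $j$th order statistic is at most $j/(1+\varepsilon)$. It depends only on the $b=n-k+1$ largest observations. The event $\{K'\ge k\}$ is the same function of the $b$ largest among $n-2r$ i.i.d. observations.

By the quantile transform, it suffices to compare these two vectors for uniform samples. Their smallest coordinates have laws $\mathrm{Beta}(k,b)$ and $\mathrm{Beta}(k-2r,b)$. Given that coordinate, the other $b-1$ have the same law in both cases. The bracket in (10) is therefore at most the total variation distance between these two beta laws.

If $X\sim\mathrm{Beta}(p,b)$, the likelihood ratio of $\mathrm{Beta}(p+1,b)$ to $\mathrm{Beta}(p,b)$ is $X/\mathbb EX$. The distance between them is

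$$\frac12\,\mathbb E\Big|\frac X{\mathbb EX}-1\Big|\le\frac12\sqrt{\frac b{p(p+b+1)}}\le\frac1{2\sqrt p}.$$

Sum this over the $2r$ integers $p\in[k-2r,k)$, all of which are at least $k/2$. The bracket in (10) is at most $\sqrt2\,r/\sqrt k$, and the lemma follows. ∎
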